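# A short proof of universal approximation by radial basis function neural networks of Hankel translates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mu>-1/2$. A theorem of Marrero asserts that the Hankel translates of the dilates of an a.e. continuous function $\sigma$, with $z^{-\mu-1/2}\sigma(z)$ locally essentially bounded, have the universal approximation property exactly when $z^{-\mu-1/2}\sigma(z)$ is not an even polynomial. We give a short, self-contained proof, based on integrating against truncated powers and counting degrees of polynomials. It uses neither the continuous case of the theorem, nor distributions, nor the Hankel transformation. It also shows that the hypothesis of a.e. continuity can be dropped.

**Keywords:** universal approximation property; RBF; Hankel translation; nonpolynomiality; truncated power; density

**Mathematics Subject Classification:** 41A30, 44A35

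## 1. Introduction

### 1.1. Radial basis function neural networks and universal approximation

A radial basis function neural network (RBFNN) on $\mathbb R^d$ is a finite linear combination of functions $h(\|\mathbf x-\mathbf z\|/\theta)$, in which the *activation function* $h$ is fixed while the *centroid* $\mathbf z$ and the *width* $\theta$ vary. A class of networks has the *universal approximation property* (UAP) in a function space if it approximates every element of that space.

Park and Sandberg [1] obtained the UAP of RBFNNs under integrability conditions. Leshno, Lin, Pinkus and Schocken [2] identified nonpolynomiality as the decisive condition for networks of ridge functions. Results of the same kind for translates and dilates are due to Pinkus [3] and, for discontinuous activation functions, to Liao, Fang and Nuttle [4].

### 1.2. RBFNNs of Hankel translates

Throughout, $I=(0,\infty)$, $\mu>-1/2$, and scalars are real, although the proofs also apply to complex scalars. We write $(\lambda_r\sigma)(t)=\sigma(rt)$ and let $\tau_s$ be the Hankel translation of order $\mu$, defined in (2.1) below.

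**Definition 1.1** ([5, 6]). *The* RBFNNs of Hankel translates *with activation function $\sigma$ are the elements of*
$$\mathcal S_1(\sigma)=\operatorname{span}\{\tau_s(\lambda_r\sigma):r,s\in I\}.$$

### 1.3. Function spaces

We keep the notation of [7]. For $c\in I$, put $\|u\|_{\mu,\infty,c}=\operatorname{ess\,sup}_{0<t\le c}|t^{-\mu-1/2}u(t)|$.

- $L^\infty_{\mu,\ell}$ consists of the measurable functions on $I$, modulo a.e. equality, for which all these seminorms are finite.
- $C_\mu$ consists of the functions $t^{\mu+1/2}f(t)$ with $f\in C[0,\infty)$.
- $\pi_\mu$ consists of the functions $t^{\mu+1/2}f(t)$ with $f$ an even polynomial.

We also set $\mathcal P_k=\operatorname{span}\{t^{2j}:0\le j<k\}$, so that $\mathcal P_0=\{0\}$. A *locally bounded* function will mean a Borel function on $[0,\infty)$ that is bounded on bounded sets.

### 1.4. Structure and main results

Marrero proved that $\mathcal S_1(\sigma)$ has the UAP in $C_\mu$ if and only if $\sigma\notin\pi_\mu$, first for $\sigma\in C_\mu$ (see [6], as quoted in [7, Theorem 3.2]) and then for a.e. continuous $\sigma\in L^\infty_{\mu,\ell}$ [7, Theorem 4.6]. The second result is deduced from the first. The deduction approximates the Hankel convolutions of $\sigma$ with Zemanian test functions by Riemann sums, shows that one of these convolutions lies outside $\pi_\mu$, and commutes translation with convolution. Necessity is obtained from the distributional kernels of the powers of the Bessel operator.

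Our Theorem 3.3 covers every $\sigma\in L^\infty_{\mu,\ell}$, and so contains both results. Its proof needs none of the steps just listed and takes no result from [5–7]. If density fails, then some annihilating measure has a nonzero moment of even order $2k$. This makes $t^{-\mu-1/2}\sigma(t)$ orthogonal to explicit even polynomials of degrees $2k,2k+2,\dots$, and the Weierstrass theorem forces it into $\mathcal P_k$.

Several of the ideas are borrowed. The use of annihilating measures for neural networks goes back to Cybenko [8]. Smoothing and then differentiating with respect to the dilation parameter is the device of [2]. Deriving a differential equation from identities satisfied by all dilates of a measure is the theme of Zalcman [9]. The simplification here comes from the degree count in Lemma 3.2, which identifies the activation function without solving any differential equation.

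Section 2 collects four elementary identities. Section 3 contains two lemmas, the main theorem, and its consequence in $p$-mean (Theorem 3.5).

## 2. Preliminaries: the Hankel translation as a mean

For $\phi\in L^\infty_{\mu,\ell}$ and $x,s\in I$, the Hankel translation is
$$(\tau_s\phi)(x)=\int_0^\infty\phi(t)D_\mu(x,s,t)\,dt,\tag{2.1}$$
where
$$D_\mu(x,s,t)=\frac{\big([t^2-(x-s)^2][(x+s)^2-t^2]\big)^{\mu-1/2}}{2^{3\mu-1}\pi^{1/2}\Gamma(\mu+1/2)(xst)^{\mu-1/2}}\quad\text{if }|x-s|<t<x+s,$$
and $D_\mu=0$ otherwise. This kernel is symmetric in its three variables, since the product of the two square brackets equals $2(x^2s^2+s^2t^2+t^2x^2)-x^4-s^4-t^4$. Put
$$c_\mu=2^\mu\Gamma(\mu+1),\qquad dm(t)=t^{2\mu+1}dt,\qquad K(x,s,t)=c_\mu(xst)^{-\mu-1/2}D_\mu(x,s,t).$$

For locally bounded $f$, we use the classical mean of Delsarte and Levitan [10, 11],
$$(Mf)(x,s)=\int_{-1}^1 f\Big(\sqrt{x^2+s^2+2xs\xi}\Big)w(\xi)\,d\xi,\qquad w(\xi)=\frac{\Gamma(\mu+1)(1-\xi^2)^{\mu-1/2}}{\pi^{1/2}\Gamma(\mu+1/2)}.$$
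Here $w$ is an even probability density on $(-1,1)$. Thus $Mf$ is a Borel function on $\mathbb R^2$, bounded on bounded sets, and $(Mf)(0,s)=f(s)$ for $s\ge0$.

Under the substitution $t^2=x^2+s^2+2xs\xi$, we have $t\,dt=xs\,d\xi$, and the product of square brackets becomes $(2xs)^2(1-\xi^2)$. This gives
$$(Mf)(x,s)=\int_0^\infty f(t)K(x,s,t)\,dm(t)\quad(x,s\in I).\tag{2.2}$$
In particular, if $\sigma(t)=t^{\mu+1/2}f(t)$, then
$$x^{-\mu-1/2}\tau_s(\lambda_r\sigma)(x)=c_\mu^{-1}(rs)^{\mu+1/2}(Mf)(rx,rs)\quad(x,r,s\in I).\tag{2.3}$$
If $\rho$ is locally bounded with bounded support, then (2.2), the symmetry of $K$ and Fubini's theorem yield
$$\int_0^\infty(Mf)(x,s)\rho(s)\,dm(s)=\int_0^\infty f(t)(M\rho)(x,t)\,dm(t)\quad(x\ge0),\tag{2.4}$$
the case $x=0$ being trivial. Finally, expand $(x^2+s^2+2xs\xi)^n$ in powers of $\xi$. The odd moments of $w$ vanish and the even ones are positive, so
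$$(M[t^{2n}])(x,s)=\sum_{j=0}^n b_{n,j}\,x^{2j}s^{2n-2j},\qquad\text{with } b_{n,j}\ge\binom nj>0.\tag{2.5}$$

## 3. Uniform approximation with locally essentially bounded activation functions

The first lemma allows us to work in $C[0,c]$, even when the activation function is discontinuous.

**Lemma 3.1.** *Let $f$ be locally bounded. The function $x\mapsto(Mf)(x,s)$ is continuous on $I$ for every $s\in I$, and on $[0,\infty)$ for a.e. $s\in I$.*

*Proof.* By (2.2) with $f=1$, each $K(x,s,\cdot)$ is a probability density with respect to $m$, supported in $[0,x+s]$. As $x\to x_0\in I$, these densities converge to $K(x_0,s,\cdot)$ except possibly at two points. Probability densities that converge a.e. to a probability density converge in $L^1$ (Scheffé's lemma [12]). Hence (2.2) gives continuity at $x_0$.

Now let $s\in I$ be a Lebesgue point of $f$, as almost every $s$ is. For $0<x<s$, the functions $h_x(\xi)=|f(\sqrt{x^2+s^2+2xs\xi})-f(s)|$ are uniformly bounded, and
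$$\int_{-1}^1h_x(\xi)\,d\xi=\frac1{xs}\int_{s-x}^{s+x}|f(t)-f(s)|\,t\,dt\longrightarrow0\quad(x\to0+).$$
Thus $h_x\to0$ in measure, and dominated convergence gives $|(Mf)(x,s)-f(s)|\le\int_{-1}^1h_xw\,d\xi\to0$. □

The second lemma recognizes even polynomials. As usual, $y_+=\max\{y,0\}$.

**Lemma 3.2.** *Let $f$ be locally bounded, $a\in I$ and $k\in\mathbb N_0$. For integers $n>2k$, put $\rho_n(s)=(a^2-s^2)_+^n$ and*
$$F_n(x)=\int_0^\infty(Mf)(x,s)\rho_n(s)\,dm(s)\quad(x\ge0).$$
*Then $F_n\in C^{2k}[0,\infty)$. If $F_n^{(2k)}(0)=0$ for all $n>2k$, then $f$ agrees a.e. on $[0,a]$ with an element of $\mathcal P_k$.*

*Proof.* Since $n>2k$, the function
$$(M\rho_n)(x,t)=\int_{-1}^1(a^2-x^2-t^2-2xt\xi)_+^n\,w(\xi)\,d\xi$$
is of class $C^{2k}$ on $\mathbb R^2$. It vanishes for $t>a+|x|$. We may therefore differentiate under the integral on the right of (2.4), which shows that $F_n\in C^{2k}[0,\infty)$ and
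$$F_n^{(2k)}(0)=\int_0^\infty f(t)q_n(t)\,dm(t),\qquad q_n(t)=\partial_x^{2k}(M\rho_n)(0,t).$$

The function $q_n$ is continuous and vanishes for $t>a$, so $q_n(a)=0$. If $0\le t<a$ and $|x|<a-t$, the subscript $+$ can be omitted above. The binomial theorem and (2.5) then give
$$q_n(t)=(2k)!\sum_{j=k}^n(-1)^j\binom nj a^{2n-2j}\,b_{j,k}\,t^{2j-2k}\quad(0\le t<a).$$
This even polynomial has degree exactly $2(n-k)$, because $b_{n,k}>0$, and it vanishes at $a$. Hence $q_n(t)=(a^2-t^2)p_n(t)$ on $[0,a]$, where $p_n$ is an even polynomial of degree exactly $2(n-k-1)$. In terms of the inner product of $H=L^2([0,a],(a^2-t^2)\,dm(t))$,
$$F_n^{(2k)}(0)=\langle f,p_n\rangle.\tag{3.1}$$

Identity (3.1) holds for every locally bounded $f$. When $f$ is replaced by an element of $\mathcal P_k$, (2.5) shows that $F_n\in\mathcal P_k$, so the left side is zero. Therefore every $p_n$ is orthogonal to $\mathcal P_k$.

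As $n$ runs through the integers greater than $2k$, the degrees of the $p_n$ run through $2k,2k+2,\dots$. So $\mathcal P_k$ and the $p_n$ together span all even polynomials, which are dense in $H$ by the Weierstrass theorem. If $f$ is orthogonal to every $p_n$, then $f$ minus its orthogonal projection onto $\mathcal P_k$ is orthogonal to this dense subspace, and hence vanishes a.e. on $[0,a]$. □

**Theorem 3.3.** *Let $\sigma\in L^\infty_{\mu,\ell}$.*

*(i) If $\sigma\notin\pi_\mu$, then for all $u\in C_\mu$, $c\in I$ and $\varepsilon>0$ there is $v\in\mathcal S_1(\sigma)\cap C_\mu$ with $\|u-v\|_{\mu,\infty,c}<\varepsilon$.*

*(ii) If $\sigma\in\pi_\mu$, then $\mathcal S_1(\sigma)$ is a finite-dimensional subspace of $C_\mu$, and is not dense in it.*

*Proof.* After a change on a null set, which does not affect (2.1), we may write $\sigma(t)=t^{\mu+1/2}f(t)$ with $f$ locally bounded.

(i) Let $E$ be the set of $s\in I$ for which $(Mf)(\cdot,s)$ is continuous on $[0,\infty)$. By Lemma 3.1, $I\setminus E$ is null. In view of (2.3), it suffices to show that the functions
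$$x\mapsto(Mf)(rx,s)\quad(r\in I,\ s\in E)$$
span a dense subspace of $C[0,c]$.

Suppose they do not. The Hahn–Banach and Riesz theorems provide a finite signed Borel measure $\nu\ne0$ on $[0,c]$ such that
$$\int_{[0,c]}(Mf)(rx,s)\,d\nu(x)=0\quad(r\in I,\ s\in E).\tag{3.2}$$
Even polynomials are dense in $C[0,c]$, so $\int x^{2k}d\nu(x)\ne0$ for some $k\in\mathbb N_0$.

Take $a\in I$ and $n>2k$, and let $\rho_n$ and $F_n$ be as in Lemma 3.2. Integrating (3.2) against $\rho_n(s)\,dm(s)$ and applying Fubini's theorem, we get
$$\int_{[0,c]}F_n(rx)\,d\nu(x)=0\quad(r\in I).$$
Differentiate $2k$ times with respect to $r$ and let $r\to0+$. The result is
$$F_n^{(2k)}(0)\int_{[0,c]}x^{2k}\,d\nu(x)=0.$$
Thus $F_n^{(2k)}(0)=0$ for all $n>2k$, and by Lemma 3.2, $f$ agrees a.e. on $[0,a]$ with an even polynomial. The polynomials obtained for different values of $a$ agree on an interval, so they coincide. Hence $\sigma\in\pi_\mu$, a contradiction.

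(ii) We may take $f\in\mathcal P_k$ for some $k$. By (2.3) and (2.5), $\mathcal S_1(\sigma)\subset x^{\mu+1/2}\mathcal P_k$. The assertion follows, since $\mathcal P_k$ has dimension $k$ and is therefore a proper closed subspace of $C[0,c]$ for every $c\in I$. □

**Remark 3.4.** The polynomials in Lemma 3.2 have a classical interpretation, which the proof does not use. By Delsarte's generalized Taylor formula [10], $q_n$ is a constant multiple of $B^k\rho_n$, where $B=d^2/dt^2+(2\mu+1)t^{-1}d/dt$. The relation $p_n\perp\mathcal P_k$ is thus an orthogonality relation of Rodrigues type, and $p_{2k+1}$ is a multiple of a Jacobi polynomial in $2t^2/a^2-1$.

As in [7, Theorem 4.7], approximation in $p$-mean follows. We place the measure on $(0,c]$, because all the networks tend to zero at the origin.

**Theorem 3.5.** *Let $\sigma\in L^\infty_{\mu,\ell}$, $1\le p<\infty$ and $c\in I$. Let $\gamma$ be a positive Radon measure on $(0,c]$ with $\int t^{\mu+1/2}d\gamma(t)<\infty$. If $\sigma\notin\pi_\mu$, then $\mathcal S_1(\sigma)$ is dense in $L^p(\gamma)$. The converse holds whenever $L^p(\gamma)$ is infinite-dimensional.*

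*Proof.* The number $A=\|t^{\mu+1/2}\|_{L^p(\gamma)}$ is finite, since $t^{\mu+1/2}$ is bounded and integrable on $(0,c]$. If $u\in L^\infty_{\mu,\ell}$ is continuous on $I$, then
$$\|u\|_{L^p(\gamma)}\le A\|u\|_{\mu,\infty,c}.$$
By (2.3) and Lemma 3.1, this applies to every element of $C_\mu+\mathcal S_1(\sigma)$. The restrictions of elements of $C_\mu$ include all continuous functions with compact support in $(0,c]$, and these are dense in $L^p(\gamma)$. So Theorem 3.3(i) gives the first assertion, and Theorem 3.3(ii) gives the second. □

## 4. Conclusions

For every $\mu>-1/2$ and every $\sigma\in L^\infty_{\mu,\ell}$, RBFNNs of Hankel translates have the UAP in $C_\mu$ if and only if $\sigma\notin\pi_\mu$. Apart from textbook analysis, the proof rests on three properties of the Hankel translation: it averages against a density, its kernel is symmetric, and it maps even monomials to polynomials with positive coefficients. The first of these is the reason why no continuity has to be required of $\sigma$.

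## Use of Generative-AI tools declaration

This article was written by an AI system.
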